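# A Proof by Domination of the Kubo–Nagaoka Inequality for Classical and Quantum Multiple Access Channels and Its Applications

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Kubo and Nagaoka deduced several converse bounds for two-sender multiple access channels (MACs) from one inequality, which holds for discrete inputs and for discrete or quantum outputs. Their proof is a Neyman–Pearson argument. This paper proves the inequality, under its original hypotheses, by observing that its bound on the success probability is the trace of a single operator dominating every weighted output state. No inequality for binary tests is needed, and the decoder enters only in the last step. The original proof is already short, so the saving here is modest. It is larger in the applications. The bounds for stochastic encoders follow without the original convexity argument and side conditions, and both information-spectrum outer bounds for classical-quantum MACs follow from one estimate.

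**key words:** multiple access channel, classical-quantum channel, error probability, dominating operator, information spectrum

## 1. Introduction

The capacity region of a memoryless MAC was determined by Ahlswede [1] for classical outputs and by Winter [16] for quantum outputs. For arbitrary sequences of channels, converse theorems rest on one-shot lower bounds on the error probability. Such bounds are due to Verdú and Han [15] and Hayashi and Nagaoka [4] for one sender, and to Han [3], Yagi and Oohama [17], and Kubo and Nagaoka [8] for two. Our subject is the proof of the main inequality of [8].

We use the three settings of that paper. The alphabets $\mathcal X_1,\mathcal X_2,\mathcal Y$ are finite or countable, $x$ stands for $(x_1,x_2)$, and $W(y|x)$ is a channel.

- **Setting 1.** The input has an arbitrary distribution $p(x)$, and $p(x,y):=p(x)W(y|x)$. A decoder is a conditional distribution $g(x|y)$, with error probability
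$$\mathrm{Pe}(g):=1-\sum_{x,y}p(x,y)g(x|y). \tag{1}$$

- **Setting 2.** Sender $i$ has $M_i$ messages and a stochastic encoder $f_i(x_i|m_i)$. Write $m=(m_1,m_2)$ and $M_3:=M_1M_2$. A decoder $g(m|y)$ has error probability
$$\mathrm{Pe}(g):=1-\frac1{M_3}\sum_{m,x,y}f_1(x_1|m_1)f_2(x_2|m_2)W(y|x)g(m|y). \tag{2}$$
The encoders induce the input distributions
$$p_i(x_i):=\frac1{M_i}\sum_{m_i}f_i(x_i|m_i)\qquad(i=1,2). \tag{3}$$

- **Setting 3.** This is Setting 1 with $p$ uniform on a product of two codebooks of sizes $M_1$ and $M_2$.

Below, $\Pr$ refers to the joint law of the input $X=(X_1,X_2)$ and the output $Y$. In Setting 3, Han's bound [3] states that for every $\gamma>0$,
$$\mathrm{Pe}(g)\ge\Pr\bigl\{W(Y|X)\le\gamma\max\{M_1p(Y|X_2),\,M_2p(Y|X_1),\,M_3p(Y)\}\bigr\}-3\gamma. \tag{4}$$
The Yagi–Oohama bound [17], as quoted in [8], has a sum in place of the maximum and allows any auxiliary channel $q(y|x)$. For $\gamma_1,\gamma_2,\gamma_3\ge0$ it reads
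$$\mathrm{Pe}(g)\ge\Pr\{W(Y|X)\le\gamma_1q(Y|X_2)+\gamma_2q(Y|X_1)+\gamma_3q(Y)\}-\sum_{i=1}^3\frac{\gamma_i}{M_i}, \tag{5}$$
where the conditional and marginal distributions are those of $p(x)q(y|x)$.

Kubo and Nagaoka [8, Theorems 1 and 2] strengthened (5) and extended it to Setting 1 and to quantum outputs, building on their single-sender work [7]. Their proof treats each element of the decoder as a binary test $0\le T\le I$. It applies the Neyman–Pearson inequality $\mathrm{Tr}[AT]\le\mathrm{Tr}[A_+]$, and then estimates the acceptance probabilities under the auxiliary states.

The proof given here compares the states before any decoder is chosen. If one operator $Z$ dominates every weighted output state, then no decoder succeeds with probability above $\mathrm{Tr}\,Z$. The Kubo–Nagaoka bound on the success probability, with the trace sign removed, is such an operator.

The ingredients are known. The principle just stated is the easy half of the duality of Holevo [5] and Yuen, Kennedy and Lax [18], and we include its one-line verification. The step $A\le B+(A-B)_+$ is familiar from smooth entropies [2].

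The closest earlier argument that we know is that of Nakahira, Usuda and Kato [10]. They dominate finitely many weighted states $\rho_k$ by the recursion $Z_{k+1}=Z_k+(\rho_{k+1}-Z_k)_+$. Using the monotonicity of $A\mapsto\mathrm{Tr}[A_+]$, they then recover the bound $\mathrm{Tr}\,\rho_0+\sum_{k\ne0}\mathrm{Tr}[(\rho_k-\rho_0)_+]$ of Qiu and Li [12]. Our operator is a non-recursive variant with a free reference state. In related work, Vazquez-Vilar et al. [13], [14] derive information-spectrum bounds through binary testing and use the optimal dominating operator or function to show tightness. Jose and Kulkarni [6] obtain Slepian–Wolf converses from dual feasible points. Our contribution is the direct proof of the bounds of [8] by an explicit choice of $Z$.

Section 2 proves the classical inequality, and Section 3 recovers its consequences in Setting 1. Section 4 treats stochastic encoders. Section 5 proves the quantum inequality and compares the proof with the original. Section 6 derives the two asymptotic outer bounds, and Section 7 concludes. Theorems 1–4 carry the same numbers as their counterparts in [8]. No result of the cited papers is assumed in the proofs.

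## 2. The inequality for classical MACs

Write $[t]_+:=\max\{t,0\}$ and $\bar\alpha:=\alpha_1+\alpha_2+\alpha_3$.

**Theorem 1** (Kubo–Nagaoka). *In Setting 1, let $\alpha_1,\alpha_2,\alpha_3\ge0$, let $q$ be a distribution on $\mathcal Y$, and suppose that $0\le q_i(x_i,y)\le q(y)$ for $i=1,2$ and all $x_i,y$. Put*
$$q_\alpha(x,y):=\alpha_1q_2(x_2,y)+\alpha_2q_1(x_1,y)+\alpha_3q(y).$$
*Then every decoder $g$ satisfies*
$$1-\mathrm{Pe}(g)\le\bar\alpha+\sum_{x,y}[p(x,y)-q_\alpha(x,y)]_+. \tag{6}$$

*Proof.* Let $z(y):=\bar\alpha q(y)+\sum_x[p(x,y)-q_\alpha(x,y)]_+$. Since $q_\alpha(x,y)\le\bar\alpha q(y)$, for all $x,y$ we have
$$p(x,y)\le q_\alpha(x,y)+[p(x,y)-q_\alpha(x,y)]_+\le z(y).$$
Hence $1-\mathrm{Pe}(g)\le\sum_{x,y}z(y)g(x|y)=\sum_yz(y)$, which is (6). ∎

## 3. Consequences of Theorem 1 in Setting 1

The two deductions in this section are those of [8]. Both use the fact that, for real numbers $s,t,c$ with $t\ge cs$,
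$$[s-t]_+=(s-t)\,1\{s>t\}\le(1-c)\,s\,1\{s>t\}. \tag{7}$$

### 3.1 The bound of Yagi–Oohama type

**Corollary 1.** *Under the hypotheses of Theorem 1,*
$$\mathrm{Pe}(g)\ge\Pr\{p(X,Y)\le q_\alpha(X,Y)\}-\bar\alpha.$$

*Proof.* Apply (7) with $c=0$ to each term of (6). ∎

In Setting 3, take $q,q_1,q_2$ to be the marginals of $p(x)q(y|x)$ and set $\alpha_i=\gamma_i/M_i$. This gives (5), which implies (4) on choosing $q(y|x)=W(y|x)$ and $\gamma_i=\gamma M_i$.

### 3.2 The bound of Poor–Verdú type

The next corollary is the two-sender form of the bound in [11].

**Corollary 2.** *In Setting 1, let $\alpha_1,\alpha_2,\alpha_3\ge0$ and put $p_\alpha(x,y):=\alpha_1p(x_2,y)+\alpha_2p(x_1,y)+\alpha_3p(y)$, using the marginals of $p(x,y)$. Then every decoder $g$ satisfies*
$$\mathrm{Pe}(g)\ge(1-\bar\alpha)\Pr\{p(X,Y)\le p_\alpha(X,Y)\}.$$

*Proof.* The marginals satisfy the hypotheses of Theorem 1, and $p_\alpha(x,y)\ge\bar\alpha\,p(x,y)$. Apply (7) with $c=\bar\alpha$ to each term of (6). ∎

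## 4. The inequality in Setting 2

For stochastic encoders the only additional observation is that $f_i(x_i|m_i)/M_i\le p_i(x_i)$, which is clear from (3).

**Proposition 1.** *In Setting 2, let $\gamma_1,\gamma_2,\gamma_3\ge0$. Let $q(y)$ be any distribution, let $q_1(y|x_1)$ and $q_2(y|x_2)$ be any conditional distributions, and put*
$$b(y|x):=\gamma_1q_2(y|x_2)+\gamma_2q_1(y|x_1)+\gamma_3q(y).$$
*Then every decoder $g$ satisfies*
$$\begin{aligned}1-\mathrm{Pe}(g)-\sum_{i=1}^3\frac{\gamma_i}{M_i}&\le\sum_{x,y}p_1(x_1)p_2(x_2)[W(y|x)-b(y|x)]_+\\&\le1-\Pr\{W(Y|X)\le b(Y|X)\}.\end{aligned} \tag{8}$$

*Proof.* Put $d:=[W-b]_+$. Fix $m$ and abbreviate $u_i:=f_i(x_i|m_i)/M_i$, so that $\sum_{x_i}u_i=1/M_i$. From $W\le b+d$,
$$\begin{aligned}\sum_xu_1u_2W(y|x)\le{}&\frac{\gamma_1}{M_1}\sum_{x_2}u_2q_2(y|x_2)+\frac{\gamma_2}{M_2}\sum_{x_1}u_1q_1(y|x_1)\\&+\frac{\gamma_3}{M_3}q(y)+\sum_xu_1u_2d(y|x).\end{aligned}$$
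Increase each $u_i$ on the right to $p_i(x_i)$ and call the result $z(y)$. It does not depend on $m$, so (2) gives $1-\mathrm{Pe}(g)\le\sum_yz(y)$. This is the first inequality. The second is (7) with $c=0$. ∎

Proposition 1 contains Corollaries 3 and 4 of [8] and does not need conditions (24) and (25) of that paper. Formula (26) there is printed with the inequality reversed; its proof gives the direction in (8).

## 5. The inequality for quantum MACs

Let $x\mapsto W_x$ take values in the density operators on a Hilbert space of arbitrary dimension. A decoder is now a POVM $Y$, that is, a family of positive operators with sum $I$.

- **Setting Q1.** The input has an arbitrary distribution $p(x)$, and
$$\mathrm{Pe}(Y):=1-\sum_x\mathrm{Tr}[p(x)W_xY_x].$$

- **Setting Q2.** The encoders and the distributions $p_i$ are as in Setting 2, and
$$\mathrm{Pe}(Y):=1-\sum_m\mathrm{Tr}[\rho_mY_m],\qquad\rho_m:=\frac1{M_3}\sum_xf_1(x_1|m_1)f_2(x_2|m_2)W_x.$$

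For self-adjoint trace-class operators $A$ and $B$, let $\{A>B\}$ be the projection onto the eigenspaces of $A-B$ with positive eigenvalues. Put $\{A\le B\}:=I-\{A>B\}$ and $A_+:=A\{A>0\}$, so that $A_+\ge0$ and $A_+\ge A$. For infinite alphabets, recall that a series of positive operators with summable traces converges in trace norm and dominates each of its terms.

**Theorem 2** (Kubo–Nagaoka). *In Setting Q1, let $\alpha_1,\alpha_2,\alpha_3\ge0$, let $\sigma$ be a density operator, and suppose that $0\le\sigma_{i,x_i}\le\sigma$ for $i=1,2$ and all $x_i$. Put*
$$\sigma_{\alpha,x}:=\alpha_1\sigma_{2,x_2}+\alpha_2\sigma_{1,x_1}+\alpha_3\sigma,\qquad D_x:=(p(x)W_x-\sigma_{\alpha,x})_+.$$
*Then every POVM $Y$ satisfies*
$$1-\mathrm{Pe}(Y)\le\bar\alpha+\sum_x\mathrm{Tr}\,D_x. \tag{9}$$

*Proof.* We may assume that the right side is finite. It is then the trace of $Z:=\bar\alpha\sigma+\sum_xD_x$. For every $x$,
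$$p(x)W_x\le\sigma_{\alpha,x}+D_x\le Z,$$
and therefore $1-\mathrm{Pe}(Y)\le\sum_x\mathrm{Tr}[ZY_x]=\mathrm{Tr}\,Z$. ∎

For comparison, the proof in [8], with its Neyman–Pearson step written out, makes three trace estimates involving the decoder:
$$\mathrm{Tr}[(p(x)W_x-\sigma_{\alpha,x})Y_x]\le\mathrm{Tr}[D_xY_x]\le\mathrm{Tr}\,D_x,\qquad\mathrm{Tr}[\sigma_{\alpha,x}Y_x]\le\bar\alpha\,\mathrm{Tr}[\sigma Y_x].$$
The proof above makes one, namely $\mathrm{Tr}[p(x)W_xY_x]\le\mathrm{Tr}[ZY_x]$. Its other steps only add positive operators. The two arguments are dual to each other: the role of $Y_x\le I$ is taken over by $D_x\le\sum_{x'}D_{x'}$.

The operator form of (7) is as follows. If $B\ge cA$, then $A-B\le(1-c)A$, so
$$\mathrm{Tr}[(A-B)_+]=\mathrm{Tr}[(A-B)\{A>B\}]\le(1-c)\bigl(\mathrm{Tr}\,A-\mathrm{Tr}[A\{A\le B\}]\bigr). \tag{10}$$
It yields Corollaries 5 and 6 of [8].

**Corollary 3.** *Under the hypotheses of Theorem 2, let*
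$$\kappa:=\sum_xp(x)\mathrm{Tr}[W_x\{p(x)W_x\le\sigma_{\alpha,x}\}].$$
*Then $\mathrm{Pe}(Y)\ge\kappa-\bar\alpha$. For the particular choice*
$$\sigma=\sum_xp(x)W_x,\qquad\sigma_{1,x_1}=\sum_{x_2}p(x)W_x,\qquad\sigma_{2,x_2}=\sum_{x_1}p(x)W_x,$$
*we also have $\mathrm{Pe}(Y)\ge(1-\bar\alpha)\kappa$.*

*Proof.* Apply (10) with $c=0$ to each term of (9). The particular choice satisfies $\sigma_{\alpha,x}\ge\bar\alpha\,p(x)W_x$, so it also allows $c=\bar\alpha$. ∎

The next statement contains Corollary 7 of [8], without conditions (51) and (52) of that paper.

**Proposition 2.** *In Setting Q2, let $\gamma_1,\gamma_2,\gamma_3\ge0$, let $\sigma,\sigma_{1,x_1},\sigma_{2,x_2}$ be any density operators, and put*
$$B_x:=\gamma_1\sigma_{2,x_2}+\gamma_2\sigma_{1,x_1}+\gamma_3\sigma.$$
*Then every POVM $Y$ satisfies*
$$\begin{aligned}1-\mathrm{Pe}(Y)-\sum_{i=1}^3\frac{\gamma_i}{M_i}&\le\sum_xp_1(x_1)p_2(x_2)\mathrm{Tr}[(W_x-B_x)_+]\\&\le1-\sum_xp_1(x_1)p_2(x_2)\mathrm{Tr}[W_x\{W_x\le B_x\}].\end{aligned} \tag{11}$$

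*Proof.* The second inequality is (10) with $c=0$, and it shows that the middle sum is finite. Fix $m$ and write $u_i:=f_i(x_i|m_i)/M_i\le p_i(x_i)$. From $W_x\le B_x+(W_x-B_x)_+$,
$$\rho_m\le\frac{\gamma_1}{M_1}\sum_{x_2}u_2\sigma_{2,x_2}+\frac{\gamma_2}{M_2}\sum_{x_1}u_1\sigma_{1,x_1}+\frac{\gamma_3}{M_3}\sigma+\sum_xu_1u_2(W_x-B_x)_+.$$
Increasing each $u_i$ on the right to $p_i(x_i)$ gives an operator $Z\ge\rho_m$ that does not depend on $m$. Thus $1-\mathrm{Pe}(Y)\le\sum_m\mathrm{Tr}[ZY_m]=\mathrm{Tr}\,Z$, which is the first inequality. ∎

## 6. Applications to the quantum information spectrum

Let $\vec W=\{W^{(n)}\}$ be any sequence of classical-quantum MACs as in Section 5. The alphabets and Hilbert spaces may depend on $n$. A sequence of codes in Setting Q2, with message sizes $M_i^{(n)}$ and error probabilities $\varepsilon_n$, *supports* $(R_1,R_2)\in\mathbb R^2$ if
$$\liminf_{n\to\infty}\frac1n\log M_i^{(n)}\ge R_i\qquad(i=1,2). \tag{12}$$

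**Definition 1.** The region $C(\varepsilon|\vec W)$ consists of the pairs supported by some sequence of codes with $\limsup_n\varepsilon_n\le\varepsilon$. The region $C^*(\vec W)$ consists of the pairs supported by some sequence of codes with $\liminf_n\varepsilon_n<1$.

**Definition 2.** Let $\vec p_i=\{p_i^{(n)}\}$ be sequences of input distributions, and let $\vec\sigma$ specify density operators $\sigma^{(n)},\sigma^{(n)}_{1,x_1},\sigma^{(n)}_{2,x_2}$ for every $n$. Put
$$B_x^{(n)}:=e^{nR_1}\sigma^{(n)}_{2,x_2}+e^{nR_2}\sigma^{(n)}_{1,x_1}+e^{n(R_1+R_2)}\sigma^{(n)},$$
$$\kappa_n(R_1,R_2):=\sum_xp_1^{(n)}(x_1)p_2^{(n)}(x_2)\mathrm{Tr}\bigl[W_x^{(n)}\{W_x^{(n)}\le B_x^{(n)}\}\bigr].$$
The upper and lower limits of $\kappa_n(R_1,R_2)$ are denoted by $K(R_1,R_2|\vec p_1,\vec p_2,\vec\sigma)$ and $K^*(R_1,R_2|\vec p_1,\vec p_2,\vec\sigma)$, respectively.

Write $\mathrm{Cl}$ for closure in $\mathbb R^2$.

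**Theorem 3** (Kubo–Nagaoka). *For every $\vec W$ and every $\varepsilon\ge0$,*
$$C(\varepsilon|\vec W)\subset\bigcup_{\vec p_1,\vec p_2}\bigcap_{\vec\sigma}\mathrm{Cl}\{(R_1,R_2):K(R_1,R_2|\vec p_1,\vec p_2,\vec\sigma)\le\varepsilon\}.$$

**Theorem 4** (Kubo–Nagaoka). *For every $\vec W$,*
$$C^*(\vec W)\subset\bigcup_{\vec p_1,\vec p_2}\bigcap_{\vec\sigma}\mathrm{Cl}\{(R_1,R_2):K^*(R_1,R_2|\vec p_1,\vec p_2,\vec\sigma)<1\}.$$

*Proof of Theorems 3 and 4.* Take a sequence of codes witnessing that $(R_1,R_2)$ belongs to the left side, and define $\vec p_1,\vec p_2$ by (3). Let $\vec\sigma$ and $\delta>0$ be arbitrary. Apply (11) with
$$\gamma_1=e^{n(R_1-\delta)},\qquad\gamma_2=e^{n(R_2-\delta)},\qquad\gamma_3=\gamma_1\gamma_2.$$
By (12), the ratios $\gamma_1/M_1^{(n)}$ and $\gamma_2/M_2^{(n)}$ tend to zero, and so does their product $\gamma_3/M_3^{(n)}$. Hence
$$\kappa_n(R_1-\delta,R_2-\delta)\le\varepsilon_n+o(1).$$
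Take upper limits for Theorem 3 and lower limits for Theorem 4. In either case $(R_1-\delta,R_2-\delta)$ belongs to the set in braces for every $\delta>0$, so $(R_1,R_2)$ belongs to its closure. ∎

In [8] the intersections run only over those $\vec\sigma$ with $\sigma^{(n)}=\sum_{x_i}p_i^{(n)}(x_i)\sigma^{(n)}_{i,x_i}$ for $i=1,2$, so the statements above imply the original ones. The removal of this constraint is due to Kubo and Nagaoka [9, Remark 6 and Theorem 9], who work with finite alphabets and finite-dimensional outputs. Under those assumptions they also prove equality in Theorem 3 for $0\le\varepsilon<1$.

## 7. Concluding Remarks

Each form of the Kubo–Nagaoka inequality has been proved by exhibiting one function or operator that dominates all the weighted outputs. For Theorems 1 and 2, this replaces the Neyman–Pearson step and the separate estimate of the auxiliary terms by a single comparison. It is a small simplification of a short proof, and it rests on a known duality.

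For Theorems 3 and 4, the argument also dispenses with four ingredients of [8]: the convexity of $A\mapsto\mathrm{Tr}[A_+]$, the monotonicity of that map, the conditions linking the auxiliary states, and the separate argument by complements for Theorem 4. This comparison is with [8] only. Another proof of the outer bound is given in [9, Appendix A], which we have not examined.

## References

[1] R. Ahlswede, "Multi-way communication channels," Proc. 2nd Int. Symp. Inf. Theory, pp. 23–52, 1971.

[2] N. Datta and R. Renner, "Smooth entropies and the quantum information spectrum," IEEE Trans. Inf. Theory, vol. 55, no. 6, pp. 2807–2815, 2009.

[3] T. S. Han, "An information-spectrum approach to capacity theorems for the general multiple-access channel," IEEE Trans. Inf. Theory, vol. 44, no. 7, pp. 2773–2795, 1998.

[4] M. Hayashi and H. Nagaoka, "General formulas for capacity of classical-quantum channels," IEEE Trans. Inf. Theory, vol. 49, no. 7, pp. 1753–1768, 2003.

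[5] A. S. Holevo, "Statistical decision theory for quantum systems," J. Multivariate Anal., vol. 3, no. 4, pp. 337–394, 1973.

[6] S. T. Jose and A. A. Kulkarni, "Improved finite blocklength converses for Slepian–Wolf coding via linear programming," arXiv:1801.08693, 2018.

[7] T. Kubo and H. Nagaoka, "Lower bounds on the error probability in classical and quantum state discrimination," Proc. ISITA, Honolulu, 2012.

[8] T. Kubo and H. Nagaoka, "A fundamental inequality for lower-bounding the error probability for classical and quantum multiple access channels and its applications," arXiv:1503.06914, 2015.

[9] T. Kubo and H. Nagaoka, "Information-spectrum general formulas for the capacity region of classical-quantum multiple access channels," arXiv:2611.07462, 2026.

[10] K. Nakahira, T. S. Usuda and K. Kato, "Upper and lower bounds on optimal success probability of quantum state discrimination with and without inconclusive results," arXiv:1601.06231, 2016.

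[11] H. V. Poor and S. Verdú, "A lower bound on the probability of error in multihypothesis testing," IEEE Trans. Inf. Theory, vol. 41, no. 6, pp. 1992–1994, 1995.

[12] D. Qiu and L. Li, "Minimum-error discrimination of quantum states: New bounds and comparison," arXiv:0812.2378; Phys. Rev. A, vol. 81, 042329, 2010.

[13] G. Vazquez-Vilar, "Multiple quantum hypothesis testing expressions and classical-quantum channel converse bounds," arXiv:1607.07625, 2016.

[14] G. Vazquez-Vilar, A. Tauste Campo, A. Guillén i Fàbregas and A. Martinez, "Bayesian M-ary hypothesis testing: The meta-converse and Verdú–Han bounds are tight," IEEE Trans. Inf. Theory, vol. 62, no. 5, pp. 2324–2333, 2016.

[15] S. Verdú and T. S. Han, "A general formula for channel capacity," IEEE Trans. Inf. Theory, vol. 40, no. 4, pp. 1147–1157, 1994.

[16] A. Winter, "The capacity of the quantum multiple-access channel," IEEE Trans. Inf. Theory, vol. 47, no. 7, pp. 3059–3065, 2001.

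[17] H. Yagi and Y. Oohama, "Finite blocklength analysis for multiple access channels and composite hypothesis testing" (in Japanese), Proc. SITA, Oita, 2012.

[18] H. P. Yuen, R. S. Kennedy and M. Lax, "Optimum testing of multiple hypotheses in quantum detection theory," IEEE Trans. Inf. Theory, vol. 21, no. 2, pp. 125–134, 1975.
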